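\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{xmpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{A Short Derivation of the Shapley Value\\ of the Knaster Gain Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) found a closed formula for
the Shapley value of the gain game, which describes collusion among completely
risk-averse agents in the Knaster procedure for one object. We give a short
proof of this formula, for any number of agents and any valuations, and restore
a factor $1/n$ missing from its statement in the arXiv version of their paper.
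We insert one extra element into a random order of the players. All that is
then needed is the probability that one element precedes another and the
probability that two given elements come first and second in a given set. We
also recover the description of the players who are averse to collusion by
virtue of their rank alone.
\end{abstract}

\section{Introduction}
\label{intro}

Fragnelli and Marina (2009) showed that completely risk-averse agents can profit
from coordinating their declarations in the fair division procedure of Knaster
(1946). Briata, Dall'Aglio and Fragnelli (2012) studied these profits by means
of cooperative games. Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) then
proposed the Shapley value (Shapley, 1953) of the \emph{gain game} as an index
of colluding power. Their main result, Theorem 3.1, writes this value as an
explicit linear combination of the gaps between consecutive valuations. The aim
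of this paper is to prove that result in a simpler way.

The proof in Briata et al.\ (2017) is the only earlier one known to us. It first
reduces the problem to valuations equal to $0$ or $1$. It then applies a formula
for the difference between the Shapley values of two players, splits the
coalitions into two families, and counts each family by cardinality, in one case
through a Vandermonde convolution. This leaves three sums of ratios of binomial
coefficients, which are evaluated by two identities, each proved by induction.
Symmetry and efficiency finish the argument.

We keep the first and the last of these steps and replace everything in between.
The marginal contribution of a player with valuation $1$ fits in one line. The
only obstacle to averaging it is a factor $n-p$, where $n$ is the number of
players and $p$ is the number of that player's predecessors. But $(n-p)/(n+1)$
is the probability that an extra element, inserted at random into the order,
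falls after the player. With this observation the average can be read off, with
no enumeration of coalitions, no binomial coefficients and no induction.

The tools are classical. Splitting a maximum along consecutive gaps is the
method of Littlechild and Owen (1973) for airport games. Cabello and Chan (2018)
compute Shapley values of geometric games from the probability that prescribed
players are the earliest in a given set. Reading a rank as a probability, with
the help of one more random element, is a discrete form of the billiard argument
of Bayes (1763). Our contribution is the application of these ideas to the gain
game.

Section \ref{basic} fixes the notation; Section \ref{computation} states the
formula and discusses its normalization; Section \ref{attitude} deduces which
players are averse to collusion; Section \ref{concl} contains some final
comments. The whole proof of the formula is in the Appendix, and can be read
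directly after the statement.

\section{Notation and Definitions}
\label{basic}

We collect here everything that the proof uses.

\subsection{Games and the Shapley value}

Let $N=\{1,\ldots,n\}$, with $n\ge 2$. A \emph{TU-game} on $N$ is a function
$v:2^N\to\mathbb{R}$ with $v(\varnothing)=0$. The cardinality of a
\emph{coalition} $S\subseteq N$ is denoted by $s$. Arrange the players in a
uniformly random order, and let $P_i$ be the set of those who precede $i$. The
\emph{Shapley value} of player $i$ is
\begin{equation}
\label{shapley}
\phi_i(v)=\E\left[v(P_i\cup\{i\})-v(P_i)\right] .
\end{equation}
Three standard properties are visible in \eqref{shapley}. The value is
\emph{linear} in $v$. It is \emph{efficient}, $\sum_{i\in N}\phi_i(v)=v(N)$,
because the marginal contributions telescope along every order. It is
\emph{symmetric}: if exchanging two players leaves $v$ unchanged, they have the
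same value, because the exchange also preserves the distribution of the order.

\subsection{The gain game}

The players have real valuations $v_1\ge v_2\ge\cdots\ge v_n$ for one
indivisible object; ties are allowed. The Knaster procedure sells the object to
a highest bidder at that bidder's declared value. Out of the proceeds, each
agent receives one $n$-th of her/his own declaration, and the surplus is divided
equally.

The members of a colluding coalition $S$ all declare $b^S=\max_{k\in S}v_k$. If
their declarations rise by a total of $D$, their initial shares rise by $D/n$
and their part of the surplus falls by $sD/n^2$. Accordingly, the \emph{gain
game} is defined by $v_g(\varnothing)=0$ and
\begin{equation}
\label{gain}
v_g(S)=\frac{n-s}{n^2}\sum_{k\in S}\left(b^S-v_k\right),
\qquad \varnothing\ne S\subseteq N .
\end{equation}

\section{The Formula for the Shapley Value}
\label{computation}

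We now state Theorem 3.1 of Briata et al.\ (2017), normalized as explained in
Remark \ref{factor}.

\begin{thm}
\label{main}
For all $n\ge2$, all valuations $v_1\ge\cdots\ge v_n$ and all $i\in N$,
\begin{equation}
\label{formula}
\phi_i(v_g)=\sum_{j=1}^{n-1}\psi_{ij}\,(v_j-v_{j+1}),
\qquad
\psi_{ij}=
\begin{cases}
\dfrac{n-j}{n}\,c(n,j) & \mbox{if } i\le j,\\[2ex]
-\dfrac{j}{n}\,c(n,j) & \mbox{if } i>j,
\end{cases}
\end{equation}
where
\begin{equation}
\label{cnj}
c(n,j)=\frac{2n-3j-j^2}{2n(j+1)(j+2)}
=\frac1n\left[\frac{n+1}{(j+1)(j+2)}-\frac12\right].
\end{equation}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{rem}
\label{factor}
In the arXiv version of Briata et al.\ (2017), the theorem is printed with
$(n-j)\,c(n,j)$ and $-j\,c(n,j)$, without the division by $n$. This is a
misprint. Their identity $\psi_{jj}-\psi_{j+1,j}=c(n,j)$, their numerical
example and the linear system that ends their proof all agree with
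\eqref{formula}.
\end{rem}

\begin{xmpl}
Take three agents with valuations $1,0,0$. The coalitions $\{1,2\}$ and
$\{1,3\}$ are worth $1/9$, and all the others are worth $0$. Player $1$
contributes $1/9$ when second in the order, and nothing otherwise. Hence
$\phi_1(v_g)=1/27=\frac23\,c(3,1)$, so the division by $n$ is necessary.
\end{xmpl}

Briata et al.\ (2017) evaluate the formula as a matrix product, in $O(n^2)$
time. It is faster to pass from each player to the next.

\begin{cor}
For $i=1,\ldots,n-1$,
\begin{equation}
\label{step}
\phi_i(v_g)-\phi_{i+1}(v_g)=c(n,i)\,(v_i-v_{i+1}) .
\end{equation}
Once the valuations are sorted, $O(n)$ arithmetic operations give the Shapley
value of all the players.
\end{cor}
\begin{proof}
The difference $\psi_{ij}-\psi_{i+1,j}$ equals $c(n,i)$ for $j=i$ and vanishes
otherwise. Compute $\phi_1(v_g)$ from \eqref{formula}, and the other values from
\eqref{step}.
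\end{proof}

\section{Rank and Attitude towards Collusion}
\label{attitude}

The formula also gives the conclusions of Theorem 4.3 in Briata et al.\ (2017).
We include the deduction for completeness, using their terminology.

\begin{defn}
Player $i$ is \emph{weakly collusion averse} if $\psi_{ij}\le0$ for all
$j=1,\ldots,n-1$, and \emph{strongly collusion averse} if all these inequalities
are strict. Reversing the inequalities defines \emph{weakly} and \emph{strongly
collusion prone} players.
\end{defn}

The relevant thresholds are $m_k=k(k+3)/2$ for $k\ge0$, that is,
$0,2,5,9,14,\ldots$\,.\footnote{This indexing agrees with Table 1 of Briata et
al.\ (2017). The number $n_k$ defined in their equation (8) is $m_{k-1}$, and
should be read as $m_k$ in their Theorem 4.3.}

\begin{thm}
Let $n\ge2$.
\begin{enumerate}[a)]
\item Player $i$ is weakly collusion averse if and only if
$m_{i-1}\le n\le m_i$, and strongly so if and only if $m_{i-1}<n<m_i$. Thus for
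$n=m_k$ the averse players are $k$ and $k+1$, both only weakly, while for
$m_k<n<m_{k+1}$ the only averse player is $k+1$, who is strongly averse.
\item For $n=2$ all the coefficients $\psi_{ij}$ vanish. For $n>2$ no player is
collusion prone, even weakly.
\item If player $h$ is weakly collusion averse, then
$\phi_1(v_g)\ge\cdots\ge\phi_h(v_g)$ and $\phi_h(v_g)\le\cdots\le\phi_n(v_g)$.
In particular, two averse players have the same Shapley value.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{cnj}, $c(n,j)$ has the sign of $n-m_j$. So $\psi_{ij}$ has the sign of
$m_j-n$ for $j<i$, and that of $n-m_j$ for $j\ge i$. Since the sequence $(m_j)$
is strictly increasing and $m_0<n<m_n$, this gives a). For b), note that
$c(2,1)=0$. If $n>2$, then $m_1<n<m_{n-1}$, so $\psi_{1,n-1}<0$ and
$\psi_{i1}<0$ for all $i>1$. For c), the right-hand side of \eqref{step} is
nonnegative for $i<h$ and nonpositive for $i\ge h$, by a).
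\end{proof}

\section{Concluding Remarks}
\label{concl}

The proof gives a meaning to the two terms in the bracket of \eqref{cnj}.
Consider a player ranked above the $j$-th gap who joins a coalition. If no other
player above the gap is present, the newcomer enables the members to raise their
declarations across it. This is the positive term. In every case the newcomer
also reduces by one the number of outsiders who pay for the collusion. This is
the term $-1/2$. The two effects balance exactly when $n+1$ is the triangular
number $(j+1)(j+2)/2$, which accounts for the thresholds in Section
\ref{attitude}.

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

\begin{proof}
For $1\le j\le n-1$, write $J=\{1,\ldots,j\}$ and define the game
\[
w_j(S)=(n-s)\,|S\setminus J|\;\one\{S\cap J\ne\varnothing\},
\]
where $\one$ denotes an indicator. For $k\in S$, the difference $b^S-v_k$ is the
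sum of the gaps $v_j-v_{j+1}$ with $\min S\le j<k$, that is, with
$S\cap J\ne\varnothing$ and $k\notin J$. Hence \eqref{gain} reads
\[
v_g=\frac1{n^2}\sum_{j=1}^{n-1}(v_j-v_{j+1})\,w_j ,
\]
and by linearity it suffices to show that $\phi_i(w_j)=n^2\psi_{ij}$.

Fix $j$ and a player $i\in J$. Let $P$ be the set of predecessors of $i$ in a
uniformly random order of $N$, and let $p=|P|$. Since
$w_j(P\cup\{i\})=(n-p-1)\,|P\setminus J|$,
\begin{equation}
\label{marginal}
w_j(P\cup\{i\})-w_j(P)=\sum_{k=j+1}^n
\Big[(n-p)\,\one\{k\in P,\ P\cap J=\varnothing\}-\one\{k\in P\}\Big].
\end{equation}
The last indicator has expectation $1/2$. To average the other term, insert an
extra element $0$ into one of the $n+1$ slots of the order, chosen uniformly and
independently. The result is a uniformly random order of $N\cup\{0\}$. Exactly
$n-p$ of the slots lie after $i$, so for each $k>j$
\begin{align*}
&\E\big[(n-p)\,\one\{k\in P,\ P\cap J=\varnothing\}\big]\\
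&\qquad=(n+1)\,\Prob\big(k\in P,\ P\cap J=\varnothing,\ 0\mbox{ comes after }i\big)\\
&\qquad=(n+1)\,\Prob\big(k\mbox{ is first and }i\mbox{ is second among }J\cup\{k,0\}\big)\\
&\qquad=\frac{n+1}{(j+2)(j+1)} .
\end{align*}
Taking expectations in \eqref{marginal}, we obtain
\[
\phi_i(w_j)=(n-j)\left[\frac{n+1}{(j+1)(j+2)}-\frac12\right]=(n-j)\,n\,c(n,j)
\qquad\mbox{for } i\le j .
\]
The other $n-j$ players are symmetric in $w_j$, and all the values add up to
$w_j(N)=0$. Therefore $\phi_i(w_j)=-j\,n\,c(n,j)$ for $i>j$. In both cases
$\phi_i(w_j)=n^2\psi_{ij}$.
\end{proof}

\section*{References}
\begin{verse}

Bayes, T. (1763). \textit{An Essay towards Solving a Problem in the Doctrine of
Chances}, Philosophical Transactions of the Royal Society of London, 53,
370--418.

Briata, F., Dall'Aglio, A., Dall'Aglio, M. and Fragnelli, V. (2017).
\textit{The Shapley Value in the Knaster Gain Game}, Annals of Operations
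Research, 259, 1--19. Statements and their numbers are quoted from
arXiv:1602.08068, version dated March 23, 2017.

Briata, F., Dall'Aglio, M. and Fragnelli, V. (2012). \textit{Dynamic Collusion
and Collusion Games in Knaster's Procedure}, AUCO Czech Economic Review, 6,
199--208.

Cabello, S. and Chan, T.M. (2018). \textit{Computing Shapley Values in the
Plane}, arXiv:1804.03894.

Fragnelli, V. and Marina, M.E. (2009). \textit{Strategic Manipulations and
Collusions in Knaster Procedure}, AUCO Czech Economic Review, 3, 143--153.

Knaster, B. (1946). \textit{Sur le Probl\`eme du Partage Pragmatique de
H.~Steinhaus}, Annales de la Soci\'et\'e Polonaise de Math\'ematique, 19,
228--230.

Littlechild, S.C. and Owen, G. (1973). \textit{A Simple Expression for the
Shapley Value in a Special Case}, Management Science, 20, 370--372.

Shapley, L.S. (1953). \textit{A Value for $n$-person Games}, in Kuhn, H.W. and
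Tucker, A.W. (eds.), \textit{Contributions to the Theory of Games II},
Princeton, Princeton University Press, 307--317.

\end{verse}

\end{document}
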